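# Polynomial-Time Control of Markov Decision Processes Under Patrolling Signal Temporal Logic Specifications, with Few Bits of Memory and Polylogarithmically Stretched Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost minimization in a finite-horizon Markov decision process (MDP) under a lower bound on the probability of a signal temporal logic patrolling task: stay safe, and revisit each of $n$ regions within its own deadline. Existing exact methods add one counter per region and are exponential in $n$. We show that the counters are unnecessary once the deadlines are stretched by a factor polylogarithmic in the problem size and the inverse accuracy $1/\delta$. A polynomial-time dynamic program then matches, within $\delta$, both the cost and the required probability of the best history-dependent policy for the original deadlines. The MDP, the regions and the deadlines are arbitrary, and safety is not relaxed. Besides the clock, the policy uses three bits of memory if the deadlines are equal, and at most one more bit for each further distinct deadline. The method extends to expected robustness and to model-free learning from a simulator. We also prove that small memory forces a logarithmic stretch and that, under a standard complexity assumption, polynomial time forces a nearly log-squared one.

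## I. Introduction

Signal temporal logic (STL) [2] describes missions with explicit deadlines. Whether a deadline is met depends on the past, so controlling an MDP under an STL formula usually begins by enlarging the state space. Aksaray et al. [3] store a window of past states. Venkataraman et al. [4] replace this window by one counter, or *flag*, per subformula. Kalagarla, Jain and Nuzzo [1] use flags to turn cost minimization under a probabilistic STL constraint into a constrained MDP, which they solve by reinforcement learning.

Flags remove the exponential dependence on the deadline but remain exponential in the number of subformulas. Patrolling $n$ regions with deadline $T$, a case study in both [1] and [4] for $n=2$, multiplies the state space of [1] by $3(T+2)^n$. This paper asks whether such tasks can be solved in time polynomial in $n$, and how much of the past a controller needs. Some relaxation is unavoidable, since the problem contains the traveling salesman problem. We relax the deadlines.

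We make two contributions. The first is an algorithm for conjunctions of a safety requirement and $n$ recurring deadlines. Let $N\approx n|\mathcal S|H/\delta$, where $\mathcal S$ is the state space and $H$ the horizon. In polynomial time we find a policy whose cost is at most $\delta$ above the optimum of the original problem. With the deadlines multiplied by $O(\log^6N)$, it meets the probability threshold within $\delta$. For a common deadline, as in [1], three bits replace all $n$ flags. For arbitrary deadlines, $O(1+\log H/\log\log N)$ bits suffice. The MDP may be non-stationary and may have traps, and no reset is assumed. The algorithm also handles expected robustness, which [1] and [4] leave to future work, and it can run on sampled transitions.

The second contribution is a set of lower bounds. A stretch of $\Omega(\log n)$ is necessary even with $\sqrt n$ bits of memory. Under standard complexity assumptions, polynomial time rules out a stretch of $\log^{2-\epsilon}N$, and with a third layer of temporal operators it rules out $n^{1-\epsilon}$.

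Earlier approximation results concern deterministic systems or one-shot objectives. Alamdari et al. [5] obtain a logarithmic stretch for patrolling individual vertices of an undirected graph. For visiting many targets in an MDP, Nawaz and Ornik [6] give an exponential exact method and a heuristic. Chekuri and Pál [7] approximate submodular orienteering in quasi-polynomial time, and recent preprints achieve polynomial time on deterministic graphs [8], [9]. The closest work is by Rohwedder and Zenklusen [10] on MDPs with a submodular reward. They lose a factor $O(H^\epsilon)$ in polynomial time, or $O(\log H)$ in quasi-polynomial time with policies that recall $O(\log H)$ past states. Such guarantees secure a fraction of the optimal coverage. Here every region must be visited in every window, on several time scales at once, with no multiplicative loss in cost or probability.

We borrow several ideas. Recursive halving of a walk appears in [7], and rounding deadlines into classes in [5]. The use of a quadratic potential with random projections is inspired by the cut-matching game [11]. Our comparison argument is a controlled analogue of the Dirichlet bound on hitting probabilities of non-reversible chains [12]. The probability constraint is handled by a Lagrange multiplier, as in [1].

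## II. Preliminaries

Logarithms are to base two, except for $\ln$. For $u\in\mathbb R^m$ and $P\subseteq\{1,\dots,m\}$, we write $u_P$ for the restriction of $u$ to $P$, and $\|u\|_P^2=\sum_{i\in P}u_i^2$.

**Finite-Horizon MDPs.** An MDP $\mathcal M=(\mathcal S,\mathcal A,H,s_0,p,c)$ has finite state and action sets, transition probabilities $p_t(s'|s,a)$, and costs $c_t(s,a)\in[0,1]$ for $0\le t\le H$. All data are rational. Policies may be randomized and history-dependent. The expected total cost of $\pi$ is $C(\pi)$.

**Memory.** A policy has $k$ *memory states* if it maintains a variable with $k$ values, and its action and the next value depend only on the time, the current state and the current value. As in [1], the clock is not counted as memory. A *mixture* draws one policy before the run starts.

**Patrolling Formulae.** Given state predicates $\varphi_0,\dots,\varphi_n$ and integer deadlines $1\le T_i\le H$, let
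$$\Phi=\mathbf G_{[0,H]}\varphi_0\ \wedge\ \bigwedge_{i=1}^n\mathbf G_{[0,H-T_i]}\mathbf F_{[0,T_i]}\varphi_i .$$
Thus $\varphi_0$ must always hold, and $\varphi_i$ must hold somewhere in each window $[t,t+T_i]\subseteq[0,H]$. The predicates may define arbitrary, overlapping sets of states. This covers every formula $\mathbf G_{[0,T_o]}\Phi_{in}$ of [1] in which $\Phi_{in}$ is a conjunction.

**Robustness.** Let each predicate have a score $f_i:\mathcal S\to[0,1]$. Let $\mathcal V$ consist of $0$, $1$ and all score values. The score of a run is
$$\rho=\min\Big\{\min_{0\le t\le H}f_0(s_t),\ \min_{1\le i\le n}\ \min_{0\le t\le H-T_i}\ \max_{t\le t'\le t+T_i}f_i(s_{t'})\Big\}.\tag{1}$$
In the *Boolean case*, $f_i$ is the indicator of $\varphi_i$, so $\mathcal V=\{0,1\}$ and $\mathbb E[\rho]$ is the probability of $\Phi$. In general, $\rho$ is the usual robustness degree after a common affine rescaling.

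**Stretch.** For an integer $\alpha\ge1$, we define $\rho_\alpha$ by replacing each $T_i$ in (1) with $\alpha T_i$. A deadline with $\alpha T_i>H$ imposes no condition, so our results concern missions that are long compared with their deadlines.

## III. Problem Formulation

**Problem 1.** Given $\mathcal M$, the scores, the deadlines and a threshold $p_{thres}\in[0,1]$, find a policy attaining
$$\mathrm{OPT}=\min\{C(\pi):\ \mathbb E^\pi[\rho]\ge p_{thres}\}.$$

We assume that the problem is feasible. A policy $\hat\pi$ is an *$(\alpha,\delta)$-solution* if
$$C(\hat\pi)\le\mathrm{OPT}+\delta\qquad\text{and}\qquad\mathbb E^{\hat\pi}[\rho_\alpha]\ge p_{thres}-\delta .$$
Throughout, $0<\delta\le1/4$ and $N=\max\{16,\ n|\mathcal S|H/\delta\}$.

Section IV turns Problem 1 into a comparison with policies that never miss a deadline. Section V solves that problem.

## IV. Reduction to Sure Deadlines

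A *sure-deadline instance* consists of:

- an MDP with state set $Z$, initial state $z_0$, arbitrary rational costs, and steps $0,\dots,\bar H-1$, where $\bar H=2^L$;
- regions $R_1,\dots,R_m\subseteq Z$, with *periods* $\tau_1,\dots,\tau_m$ that are powers of two.

Let $d$ be the number of distinct periods, and let $B\ge2$ be a power of two, fixed in Section V.

A *dyadic interval* is a set $[k2^\ell,(k+1)2^\ell)\subseteq[0,\bar H)$. It is an *$i$-block* if its length is $\tau_i$, and an *$i$-epoch* if its length is $B\tau_i$. A policy on a dyadic interval $I$ is *punctual* from a given start state if, almost surely, it visits $R_i$ in every $i$-block contained in $I$, for all $i$. We write $\mathrm{miss}$ for the number of pairs $(i,E)$ such that $E$ is an $i$-epoch in which $R_i$ is not visited.

To build such an instance from Problem 1, we let the controller maintain a *claim* $\nu_t\in\mathcal V$ about its final score, starting from $\nu_0=1$. The state is $(s_t,\nu_t)$. Along with its action, the controller chooses $\nu'\in\mathcal V$, and
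$$\nu_{t+1}=\min\{\nu_t,\ f_0(s_t),\ \nu'\}.$$
For a multiplier $\lambda\ge0$, we add $-\lambda\nu_{H+1}$ to the cost of step $H$. After that step, the process stays in a cost-free state $\top$. Let $\bar H$ be the least power of two exceeding $H$.

Let $b$ be the least power of two with $b\ge\log N$. For $1\le i\le n$ and $v\in\mathcal V\setminus\{0\}$, we create the region
$$R_{i,v}=\{(s,\nu):\ f_i(s)\ge v\ \text{ or }\ \nu<v\}\cup\{\top\}.$$
Its period is the least power of $b$ that is at least $T_i+2$. Hence
$$d\le\min\Big\{|\{T_1,\dots,T_n\}|,\ \Big\lceil\frac{\log(H+2)}{\log\log N}\Big\rceil\Big\}.\tag{2}$$

**Lemma 1.** *Every policy for $\mathcal M$ extends to a punctual policy with $\nu_{H+1}=\rho$. Conversely, for $\alpha=6bB$, every run satisfies $\rho_\alpha\ge\nu_{H+1}-\mathrm{miss}$.*

All proofs are in the appendix.

## V. The Sure-Deadline Problem

The algorithm works backward in time. It maintains a value $V(z)$ and a vector $u(z)\in\mathbb R_{\ge0}^m$. The entry $u_i(z)$ is a rescaled probability of avoiding $R_i$ for the rest of the current $i$-epoch.

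Two facts drive the construction. Under the computed policy, any movement of $u$ along a run lowers $\|u\|^2$ at the start of that run. Under a punctual policy, $u_i$ reaches zero in every $i$-block, so it must move substantially across one of a few dyadic intervals. We therefore pay a bonus for movement across dyadic intervals.

Measuring movement seems to require remembering where the interval began. The next lemma shows that one bit is enough.

**Lemma 2.** *Let $\theta\le1/2$ be a power of two. There is an integer $K=O(\log(2|Z|)\log(m/\theta))$, depending only on $|Z|$, $m$ and $\theta$, with the following property. Given $x,y:Z\to[0,\theta^{-5}]^{m'}$ with $m'\le m$, one can find in expected polynomial time sets $X_j,Y_j\subseteq Z$ and numbers $w_j\ge0$, for $1\le j\le K$, such that the functions $\beta_j(z,z')=w_j\mathbb 1_{X_j}(z)\mathbb 1_{Y_j}(z')$ satisfy, for all $z,z'$,*
$$\max_j\beta_j(z,z')\ \le\ \|x(z)-y(z')\|^2\ \le\ 64\sum_{j=1}^K\beta_j(z,z')+8\theta^2.\tag{3}$$

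### A. The One-Bit Bonus Algorithm

Fix $\theta$ and $K$ as in Lemma 2, and set
$$\eta=\frac1{4(L+1)},\qquad\kappa=\frac{256K}{\eta},\qquad\gamma=\frac1{6(L+1)\kappa}.$$
Let $B$ be the least power of two with $(1+\gamma)^B\ge\theta^{-3}$. Then $B\ge2$, and
$$(1+\gamma)^B\le\theta^{-6},\qquad B=O\big((L+1)^2K\log(1/\theta)\big).\tag{4}$$

There are two mutually recursive procedures. Each takes a dyadic interval $I$, a set $P$ of region indices, and functions $V,u$ of the state reached at the end of $I$. Each returns a policy on $I$ and functions $V',u'$ of the state at the start of $I$.

**Procedure** $\mathrm{Split}(I,P,V,u)$.

- If $I=\{t\}$, perform a *Bellman step*. Let $\sigma(z)$ minimize $c_t(z,a)+\sum_{z'}p_t(z'|z,a)V(z')$ over $a$, and let $V'(z)$ be the minimum. Set
$$u_i'(z)=\mathbb 1[z\notin R_i]\sum_{z'}p_t(z'|z,\sigma(z))\,u_i(z').$$
- Otherwise, call Plan on the right half of $I$ with $(P,V,u)$. Then call Plan on the left half with $P$ and the two functions just returned. Return the concatenated policy and the functions returned by the second call.

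**Procedure** $\mathrm{Plan}(I,P,V,u)$.

1. Compute $(\sigma^0,V^0,u^0)=\mathrm{Split}(I,P,V,u)$. Let $A=\{i\in P:\tau_i\ge|I|\}$. If $A=\emptyset$, set $(\sigma,\hat V,\hat u)=(\sigma^0,V^0,u^0)$ and go to step 4.
2. Apply Lemma 2 to $x=u^0_A$ and $y=u_A$. For $1\le j\le K$, define $(\sigma^j,V^j,u^j)$ at start state $z$ to be the output of
$$\begin{cases}\mathrm{Split}\big(I,\ P\setminus A,\ V-\tfrac12w_j\mathbb 1_{Y_j},\ u\big)&\text{if }z\in X_j,\\ \mathrm{Split}(I,\ P\setminus A,\ V,\ u)&\text{if }z\notin X_j.\end{cases}$$
The policy $\sigma^j$ stores one bit to record which case applies.
3. Let $q_0=1-\eta$ and $q_j=\eta/K$ for $j\ge1$. The policy $\sigma$ draws *option* $j$ with probability $q_j$, independently of the past, and follows $\sigma^j$. Set
$$\hat u=\sum_{j=0}^Kq_ju^j,\qquad\hat V=\sum_{j=0}^Kq_jV^j-\tfrac12\|\hat u-u^0\|_A^2 .$$
4. Return $\sigma$ together with
$$V'=\hat V+3\gamma\sum_{i:\,\tau_i=|I|}\hat u_i^2,\qquad u_i'=\begin{cases}(1+\gamma)\hat u_i&\text{if }\tau_i=|I|,\\ \theta&\text{if }B\tau_i=|I|,\\ \hat u_i&\text{otherwise.}\end{cases}$$

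The initial call is to Plan, with $I=[0,\bar H)$, $P=\{1,\dots,m\}$, $V\equiv0$ and every $u_i\equiv\theta$. In every call to Plan, $P$ contains all $i$ with $\tau_i\le|I|$.

### B. Guarantees of the Algorithm

For a run on $I$, let $z$ be its start state, $z^+$ the state after its last step, and $c(I)$ its cost. Let $\chi_i(I)$ be the indicator that it does not visit $R_i$ at any time in $I$. We first record the meaning of $u$.

**Lemma 3.** *All entries of the vectors $u$ computed by the algorithm lie in $[0,\theta^{-5}]$. In a call to Plan with $|I|\le B\tau_i$, every option $j$ satisfies*
$$u_i^j(z)=(1+\gamma)^k\,\mathbb E_z^{\sigma^j}\big[\chi_i(I)\,u_i(z^+)\big],$$
*where $k$ is the number of $i$-blocks strictly contained in $I$. If $|I|=B\tau_i$, the input satisfies $u_i\equiv\theta$.*

Next, the bonuses never overstate the progress of the computed policy. Let $\mathrm{pen}(I)$ be the sum of $\chi_i(E)/\theta-2\theta^2$ over all $i$ and all $i$-epochs $E\subseteq I$.

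**Lemma 4.** *Every call to Plan satisfies, for all $z$,*
$$V'(z)-\|u'(z)\|_P^2\ \ge\ \mathbb E_z^\sigma\big[c(I)+\mathrm{pen}(I)+V(z^+)-\|u(z^+)\|_P^2\big].$$

Finally, any punctual policy would earn enough bonus to pay the charges in step 4. Define $r_{-1}=0$ and $r_\ell=(r_{\ell-1}+\kappa)/(1-\eta)+4$.

**Lemma 5.** *Consider a call to Plan with $|I|=2^\ell$, and a policy $\pi$ that is punctual on $I$ from $z$. Then*
$$V'(z)\le\mathbb E_z^\pi\Big[c(I)+V(z^+)-\sum_{i\in P:\,\tau_i>|I|}g_i\Big]+(2|I|-1)\theta^2,$$
*where*
$$g_i=\frac{(1-\chi_i(I))\,u_i'(z)^2}{r_\ell}+\frac{(u_i'(z)-u_i(z^+))^2}{\kappa}.$$

Applying Lemmas 4 and 5 to the initial call gives the following.

**Theorem 1.** *For every sure-deadline instance, one can compute a deterministic policy $\sigma$ with $d$ bits of memory such that, for every punctual policy $\pi$,*
$$\mathbb E^\sigma[\text{total cost}+\mathrm{miss}/\theta]\ \le\ \mathbb E^\pi[\text{total cost}]+4m\bar H\theta^2.\tag{5}$$
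*The expected running time is polynomial in the input size, $\log(1/\theta)$ and $(1+2K(L+1))^d$.*

Together with Lemma 1 and a search over $\lambda$, this yields our main result.

**Theorem 2.** *For every feasible instance of Problem 1, an $(\alpha,\delta)$-solution with $\alpha=O(\log^6N)$ can be computed in expected time polynomial in the input size and $\log(1/\delta)$. It is a mixture of two deterministic policies, each with at most $|\mathcal V|2^d$ memory states, where $d$ satisfies (2).*

In the Boolean case the solution uses $d+2$ bits, counting the claim and the initial coin. For a common deadline this is three bits, whatever the MDP and the number of regions.

**Remark.** More memory gives a smaller stretch. The analysis uses the functions $\beta_j$ only through (3). We may therefore take $K=1$ and $\beta_1(z,z')=\|u^0(z)-u(z')\|_A^2$, and in step 2 call Split with $V-\frac12\beta_1(z,\cdot)$ separately for each start state $z$. The policy then recalls $d$ states in place of $d$ bits. If the number of distinct deadlines is bounded, we can also take $b=2$. This gives $\alpha=O(\log^3N)$ in polynomial time.

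### C. Unknown Transition Probabilities

Plan and Split use $p$ only to take expectations in Bellman steps. These can be replaced by averages of fresh samples, as in phased Q-learning [13], so no transition model is stored.

**Theorem 3.** *Suppose that Problem 1 is feasible, that the costs and scores are known, and that $p$ is available only through a simulator that samples $p_t(\cdot|s,a)$ for any requested $(t,s,a)$. Then an $(O(\log^6N),\delta)$-solution can be found with probability at least $1-\delta$, using time and samples polynomial in the input size and $1/\delta$. It is a mixture of deterministic policies with at most $|\mathcal V|2^d$ memory states each.*

## VI. Lower Bounds

The following bounds hold already in the Boolean case with a common deadline. In (b) and (c), an *efficient algorithm* is a randomized polynomial-time algorithm whose output policy can be simulated in polynomial time. The memory of that policy is not otherwise restricted.

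**Theorem 4.**

*(a) For all large $n$, there is an instance of size polynomial in $n$ in which some policy has $\mathbb E[\rho]\ge1-1/n$, while every policy with at most $\sqrt n$ bits of memory has $\mathbb E[\rho_\alpha]\le1/n$ for all $\alpha\le(\ln n)/20$.*

*(b) Fix $\epsilon>0$. Unless NP has randomized quasi-polynomial-time algorithms, no efficient algorithm finds $(O(\log^{2-\epsilon}N),1/4)$-solutions.*

*(c) Fix $\epsilon>0$. Suppose each $\varphi_i$, $i\ge1$, may be replaced by $\mathbf G_{[0,D]}\varphi_i$, with the outer interval shortened by $D$ and with $D$ left unstretched. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm finds $(n^{1-\epsilon},1/4)$-solutions.*

## VII. Conclusions

For patrolling specifications, a polylogarithmic stretch of the deadlines reduces an exponential state augmentation to a few bits. It also makes planning, and learning from a simulator, polynomial in the number of regions.

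The results are asymptotic. The constants are large, and we report no experiments. General disjunctions and an outer $\mathbf F$ are not covered. It remains to find the best exponent of the logarithm, and to decide whether the bit stored in step 2 can be removed.

## Appendix

### A. Proof of Lemma 1

Let $\nu_{t+1}$ be the minimum of those terms of (1) whose times or windows end by time $t$. This is an admissible choice of claims, and $\nu_{H+1}=\rho$.

Consider a block of $R_{i,v}$ starting at $t$. If it extends beyond $H$, the run visits $\top$ in it. Otherwise it contains $t,\dots,t+T_i+1$. Either $f_i(s_{t'})\ge v$ for some $t'\in[t,t+T_i]$, or $\nu_{t+T_i+1}<v$. In both cases $R_{i,v}$ is visited, so the policy is punctual.

For the converse, we may assume $\mathrm{miss}=0$ and $v:=\nu_{H+1}>0$. Then $\nu_t\ge v$ and $f_0(s_t)\ge v$ for all $t\le H$. The period $\tau$ of $R_{i,v}$ is less than $b(T_i+2)\le3bT_i$, so $\alpha T_i\ge2B\tau$. Every window $[t,t+\alpha T_i]\subseteq[0,H]$ therefore contains an epoch of $R_{i,v}$, and hence a visit to it. At that visit $f_i\ge v$. Thus $\rho_\alpha\ge v$. ∎

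### B. Proof of Lemma 2

We use the following result [14]. For any $2|Z|$ points and a suitable $k=O(\log(2|Z|))$, independent uniform sign vectors $\xi_1,\dots,\xi_k$ satisfy, with probability at least $1/2$,
$$\tfrac k2\|e\|^2\le\sum_{h=1}^k\langle\xi_h,e\rangle^2\le2k\|e\|^2\tag{6}$$
for all differences $e$ of the points. Apply it to the points $x(z)$ and $y(z')$, resampling until (6) holds.

We create one index $j$ for each $h\le k$, each power of two $\Delta\in[\theta,m\theta^{-5}]$, and each residue $a$ modulo 8. Set $w_j=\Delta^2/(2k)$ and
$$X_j=\{z:\ \lfloor\langle\xi_h,x(z)\rangle/\Delta\rfloor\equiv a\},$$
$$Y_j=\{z':\ \lfloor\langle\xi_h,y(z')\rangle/\Delta\rfloor-a\in\{2,\dots,6\}\pmod 8\}.$$

Fix $z,z'$ and let $e=x(z)-y(z')$. If $(z,z')\in X_j\times Y_j$, the two floors differ by at least 2. Then $|\langle\xi_h,e\rangle|\ge\Delta$, and (6) gives $w_j\le\|e\|^2$.

Conversely, suppose $|\langle\xi_h,e\rangle|\ge2\theta$. Some listed $\Delta$ has $2\Delta\le|\langle\xi_h,e\rangle|<4\Delta$, so the floors differ by 2, 3 or 4. For the appropriate residue, $\beta_j(z,z')\ge\langle\xi_h,e\rangle^2/(32k)$. Summing over $h$ gives
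$$\sum_h\langle\xi_h,e\rangle^2\le32k\sum_j\beta_j(z,z')+4k\theta^2 .$$
With (6), this is the upper bound in (3). ∎

### C. Proof of Lemma 3

Coordinate $i$ is changed only by Bellman steps, by averaging over options, by a factor $1+\gamma$ when an $i$-block is completed, and by a reset to $\theta$ when an $i$-epoch is completed. If $|I|\le B\tau_i$, no $i$-epoch lies strictly inside $I$. The displayed formula then follows by induction on $|I|$ and the tower property.

Every call to Plan on an interval of length at least $B\tau_i$ returns $u'_i\equiv\theta$. This follows from step 4 at length $B\tau_i$, and by induction for greater lengths. The input $u$ of a call on $I$ is either the initial constant or the output of a call to Plan on the longest dyadic interval starting where $I$ ends. That interval is at least as long as $I$, which proves the last claim.

At most $B$ factors $1+\gamma$ are applied between initialization or a reset and the next reset. By (4), all entries lie in $[0,\theta^{-5}]$. ∎

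### D. Proof of Lemma 4

We use induction on the calls. At the same time we prove the inequality for Split, with $\mathrm{pen}(I)$ replaced by the sum $\mathrm{pen}^\circ(I)$ over epochs strictly contained in $I$.

*Split.* In a Bellman step, $V'(z)=\mathbb E[c(I)+V(z^+)]$, and $u_i'(z)^2\le\mathbb E[u_i(z^+)^2]$ by Jensen's inequality. For a longer interval, chain the inequalities for its two halves.

*Steps 1–3.* Fix $z$ and put
$$\Gamma=c(I)+\mathrm{pen}^\circ(I)+V(z^+)-\|u(z^+)\|_P^2.$$
Functions of the start state are evaluated at $z$, and $\mathbb E_j$ denotes expectation under $\sigma^j$. We claim that
$$\hat V-\|\hat u\|_P^2\ge\mathbb E^\sigma[\Gamma].\tag{7}$$
For $A=\emptyset$, this is the inequality for Split. Otherwise, induction gives
$$V^0-\|u^0\|^2_{P\setminus A}\ge\mathbb E_0[\Gamma]+\|u^0\|_A^2,$$
$$V^j-\|u^j\|^2_{P\setminus A}\ge\mathbb E_j\big[\Gamma+\|u(z^+)\|_A^2-\tfrac12\beta_j(z,z^+)\big]\qquad(j\ge1).$$

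Let $W$ be the random vector equal to $u^0_A$ under option 0 and to $u_A(z^+)$ under every other option. Let $\bar\beta=\sum_{j\ge1}q_j\mathbb E_j[\beta_j(z,z^+)]$. Averaging, and using convexity of the squared norm on $P\setminus A$, we get
$$\sum_jq_jV^j-\|\hat u\|^2_{P\setminus A}\ge\mathbb E^\sigma[\Gamma]+\mathbb E\|W\|^2-\tfrac12\bar\beta.\tag{8}$$

For $i\in A$, Lemma 3 applies with $k=0$. Hence $\mathbb E[W]\ge\hat u_A\ge0$ coordinatewise, and so
$$\mathbb E\|W\|^2-\|\hat u\|_A^2\ge\mathbb E\|W-\hat u_A\|^2 .$$
Write $Q=\|\hat u-u^0\|_A^2$. Under option 0, $\|W-\hat u_A\|^2=Q$. Under option $j\ge1$, the lower bound in (3) gives
$$\|W-\hat u_A\|^2\ge\tfrac12\|u(z^+)-u^0\|_A^2-Q\ge\tfrac12\beta_j(z,z^+)-Q.$$
Since $\eta\le1/4$,
$$\mathbb E\|W\|^2\ \ge\ \|\hat u\|_A^2+(1-2\eta)Q+\tfrac12\bar\beta\ \ge\ \|\hat u\|_A^2+\tfrac12Q+\tfrac12\bar\beta.$$
Substituting into (8) proves (7).

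*Step 4.* All coordinates modified here belong to $P$. If $\tau_i=|I|$, the square of coordinate $i$ grows by at most $3\gamma\hat u_i^2$, which is also added to the value.

If $B\tau_i=|I|$, let $\omega=\mathbb E^\sigma[\chi_i(I)]$. Lemma 3 gives $\hat u_i=\theta(1+\gamma)^B\omega\ge\omega/\theta^2$. The reset increases the left side of (7) by
$$\hat u_i^2-\theta^2\ \ge\ 2\theta\hat u_i-2\theta^2\ \ge\ \omega/\theta-2\theta^2 .$$
This is the expectation of the corresponding term of $\mathrm{pen}(I)-\mathrm{pen}^\circ(I)$. ∎

### E. Proof of Lemma 5

We use the Cauchy–Schwarz inequality in the form
$$\frac{x^2}{r}+\frac{y^2}{r'}\ge\frac{(x+y)^2}{r+r'}\qquad(r,r'>0).\tag{9}$$
Since $(1-\eta)^{L+1}\ge3/4$, for $\ell\le L$ we have
$$r_\ell\le\tfrac43(L+1)(\kappa+4)\le2(L+1)\kappa=\frac1{3\gamma}.\tag{10}$$

Let $h_i=1-\chi_i(I)$. We prove the lemma by induction, together with the following bound on the output of Split:
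$$V'(z)\le\mathbb E_z^\pi\Big[c(I)+V(z^+)-\sum_{i\in P:\,\tau_i\ge|I|}\frac{h_i\,u_i'(z)^2}{r_{\ell-1}+\kappa}\Big]+(2|I|-2)\theta^2.\tag{11}$$

*Split.* In a Bellman step, $h_iu_i'(z)=0$, and (11) follows from the minimization.

For $|I|>1$, the policy $\pi$ is punctual on the left half. After any history of positive probability, its continuation is punctual on the right half. Apply the lemma to both halves and chain the inequalities. The errors add up to $(2|I|-2)\theta^2$.

Fix $i\in P$ with $\tau_i\ge|I|$. Let $x=u_i'(z)$. Let $y$ be coordinate $i$ of the vector returned for the right half, evaluated at the midpoint state.

- If $R_i$ is visited in the left half, that half contributes at least $x^2/r_{\ell-1}$.
- If $R_i$ is visited in the right half, the two halves contribute at least $(x-y)^2/\kappa+y^2/r_{\ell-1}$.

By (9), both quantities are at least $x^2/(r_{\ell-1}+\kappa)$. This proves (11).

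*Steps 1–3.* We claim that
$$\hat V\le\mathbb E^\pi\Big[c(I)+V(z^+)-\sum_{i\in A}\frac{h_i\hat u_i^2}{r_\ell}-\frac{\|\hat u-u(z^+)\|_A^2}{\kappa}\Big]+(2|I|-1)\theta^2.\tag{12}$$
For $A=\emptyset$, this follows from (11). Otherwise, apply (11) to every option and average. With $Q=\|\hat u-u^0\|_A^2$, we obtain
$$\hat V\le\mathbb E^\pi[c(I)+V(z^+)-G_1-G_2]+(2|I|-2)\theta^2,$$
where
$$G_1=\frac{1-\eta}{r_{\ell-1}+\kappa}\sum_{i\in A}h_i(u_i^0)^2+\frac Q4,\qquad G_2=\frac{\eta}{2K}\sum_{j=1}^K\beta_j(z,z^+)+\frac Q4.$$

Applying (9) in each coordinate gives $G_1\ge\sum_{i\in A}h_i\hat u_i^2/r_\ell$. The upper bound in (3), with $\kappa=256K/\eta\ge16$, gives
$$G_2\ \ge\ \frac2\kappa\Big(\|u^0-u(z^+)\|_A^2+Q\Big)-\theta^2\ \ge\ \frac{\|\hat u-u(z^+)\|_A^2}{\kappa}-\theta^2 .$$
This proves (12).

*Step 4.* If $\tau_i=|I|$, then $i\in A$, and $h_i=1$ almost surely by punctuality. By (10), the term $\hat u_i^2/r_\ell$ in (12) covers the charge $3\gamma\hat u_i^2$. Coordinates with $\tau_i>|I|$ are unchanged, so their terms in (12) are exactly the $g_i$. ∎

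### F. Proof of Theorem 1

*Value.* Apply Lemmas 4 and 5 to the initial call. There are at most $m\bar H/2$ pairs of a region and one of its epochs. Hence
$$\mathbb E^\sigma[\text{total cost}+\mathrm{miss}/\theta]-2m\bar H\theta^2\ \le\ V'(z_0)\ \le\ \mathbb E^\pi[\text{total cost}]+2\bar H\theta^2.$$
This is (5) for the randomized policy.

*Running time.* Each call made in step 2 removes from $P$ all regions of at least one period. A path in the recursion tree therefore contains at most $d$ such calls. Each is specified by a level, an option and a bit. The tree thus has at most $4\bar H(1+2K(L+1))^d$ nodes.

Let $D$ be a common denominator of the input data, the parameters and the numbers $w_j$. A chain of dependent computations passes through $O(\bar H)$ intervals. The vectors $u$ are updated linearly, and $V$ is updated linearly in terms of $V$ and quadratic expressions in $u$. All denominators therefore divide $D^{O(\bar H)}$. All magnitudes are polynomial in $\bar H$, $m$, $1/\theta$ and the largest absolute cost. Exact arithmetic thus takes polynomial time per node.

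*Determinism.* The current Bellman call and the current state form a Markov chain of size polynomial in the tree and the input. The left side of (5) is an expected cost plus a weighted sum of avoidance probabilities in this chain, so it can be computed exactly.

A run enters each node at most once, so this quantity is affine in the option distribution of each node. Visit the nodes one by one and fix a best option at each. The policy becomes deterministic, and (5) is preserved.

*Memory.* With the options fixed, the current Bellman call is determined by the time and the bits stored in step 2 by the enclosing calls, read from outermost to innermost. There are at most $d$ such bits. Each is written at the start of its interval, as a function of the time, the state and the outer bits. ∎

### G. Proof of Theorem 2

Use the instance of Section IV. Let $\theta$ be the largest power of two not exceeding $\delta/(8m\bar H)$. Then $L$, $\log|Z|$ and $\log(m/\theta)$ are $O(\log N)$. It follows that $K=O(\log^2N)$, $B=O(\log^5N)$ and $\alpha=6bB=O(\log^6N)$. By (2),
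$$(1+2K(L+1))^d\le(\log N)^{O(d)}\le\big((H+2)\log N\big)^{O(1)},$$
so the algorithm of Theorem 1 runs in polynomial time.

Let $\Lambda=(H+2)/\delta\le1/\theta$. For $\lambda\in[0,\Lambda]$, let $\sigma_\lambda$ be the policy of Theorem 1. Let $C_\lambda$ be its expected cost in $\mathcal M$, and let $D_\lambda=\mathbb E^{\sigma_\lambda}[\nu_{H+1}-\mathrm{miss}]\le1$. The value $D_\lambda$ can be computed exactly, and $D_\lambda\le\mathbb E^{\sigma_\lambda}[\rho_\alpha]$ by Lemma 1.

Apply (5) to the punctual extension of an optimal policy for Problem 1. This gives
$$C_\lambda\le\mathrm{OPT}+\lambda(D_\lambda-p_{thres})+\delta/2.\tag{13}$$

Put $p'=p_{thres}-\delta$. If $D_0\ge p'$, return $\sigma_0$. Otherwise, note that (13), $C_\Lambda\ge0$ and $\mathrm{OPT}\le H+1$ imply $D_\Lambda\ge p'$. Bisection then finds $\lambda_-<\lambda_+$ with
$$\lambda_+-\lambda_-\le\delta/4,\qquad D_{\lambda_-}<p'\le D_{\lambda_+}.$$

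Mix the two policies with weights $\omega_-,\omega_+$ chosen so that the mean of $D$ is $p'$. The mixture has $\mathbb E[\rho_\alpha]\ge p'$. By (13), its cost is at most
$$\mathrm{OPT}+\frac\delta2+\sum_\pm\omega_\pm\lambda_\pm(D_{\lambda_\pm}-p')=\mathrm{OPT}+\frac\delta2+(\lambda_+-\lambda_-)\,\omega_+(D_{\lambda_+}-p')\le\mathrm{OPT}+\delta.$$
To run either policy on $\mathcal M$, store the claim along with its $d$ bits. ∎

### H. Proof of Theorem 3

Follow the preceding proof with $\delta/2$ in place of $\delta$, and leave the options random. In each Bellman step, replace every transition distribution by the empirical distribution of fresh samples.

There are polynomially many Bellman steps. For any prescribed inverse polynomial $\xi$, Hoeffding's inequality and a union bound show that polynomially many samples make all these distributions $\xi$-accurate in $\ell_1$, with probability at least $1-\delta/3$. Since $1/\theta$ is polynomial in $N$, all value functions are bounded in absolute value by a polynomial $V_{\max}$.

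Lemma 5 uses $p$ only in its base case. It therefore holds for punctual policies of the true MDP, with an additional error $|I|\xi V_{\max}$.

Lemmas 3 and 4 hold exactly for the process that, at each Bellman call, moves according to the empirical distributions of that call. This process can be coupled with the true one so that they differ with probability at most $\bar H\xi$. The random variable on the left of (5) is polynomially bounded. Hence (5) and (13) hold in the true MDP with an additional error $\xi\cdot\mathrm{poly}(N)$.

Estimate each $D_\lambda$ to within $\xi$ by roll-outs, with total failure probability at most $\delta/3$. Inequality (13) holds for the estimates with a further error $\Lambda\xi$. Run the bisection on the estimates, with $\xi$ small enough that all added errors total at most $\delta/2$. Capping the resampling in Lemma 2 at polynomially many attempts adds a failure probability of at most $\delta/3$.

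Finally, drawing all options before the run expresses the result as a mixture of deterministic policies with the stated memory. ∎

### I. Proof of Theorem 4

In all three parts, $\varphi_0$ is always true.

**(a)** Let $k=\lceil6\ln n\rceil$. A run consists of $n^3$ rounds of $k+2$ steps, and all costs are zero. Each round starts at a hub and presents $k$ successive offers, independent and uniform in $\{1,\dots,n\}$. Accepting offer $i$ moves the agent, for the rest of the round, to the only state satisfying $\varphi_i$. Rejecting all offers returns it to the hub. The deadline is $T=4n(k+2)$.

*A policy with large memory.* Divide the run into cycles of $2n$ rounds. Accept an offer exactly when its region is still unvisited in the current cycle. If a cycle leaves a region unvisited, at least $n$ of its rounds had no acceptance. Then at least $nk$ offers were examined, and that region appeared in none of them. This has probability at most $ne^{-k}\le n^{-5}$. Every window contains a full cycle, so $\mathbb E[\rho]\ge1-n^{-3}$.

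*Policies with $\sqrt n$ bits.* Group the rounds into phases of $\lfloor n/(4k)\rfloor$ rounds. Group the phases into stages of $R$ phases, with $R$ minimal such that a stage has at least $\alpha T+1$ steps. For large $n$, a stage has at most $(n\ln n)/4$ rounds, and $R=O(\log^2n)$.

Fix the memory at the start of a stage, and condition on its values at all phase ends. The phases are then independent. With probability at least $1/2$, each of the $R$ memory transitions that occur has prior probability at least $2^{-\sqrt n}/(2R)$. Assume this is so.

Let $a_{ij}$ be the conditional probability of visiting region $i$ in phase $j$, and let $J_j=\{i:a_{ij}>1/2\}$. Let $X$ count the offers of phase $j$ that lie in $J_j$, including those never examined. A phase has at most $n/4$ offers, so $\mathbb E[2^X]\le e^{|J_j|/4}$ before conditioning. After conditioning, the mean of $X$ is at least $|J_j|/2$. Jensen's inequality gives
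$$2^{|J_j|/2}\le2R\,2^{\sqrt n}\,e^{|J_j|/4}.$$
Since $\sqrt2>e^{1/4}$, we have $|J_j|=O(\sqrt n)$.

At least $n/2$ regions therefore lie in no $J_j$. A round visits at most one region, so $\sum_{i,j}a_{ij}\le(n\ln n)/4$. One of those regions thus has $\sum_ja_{ij}\le(\ln n)/2$. It is missed throughout the stage with probability
$$\prod_j(1-a_{ij})\ge e^{-2\sum_ja_{ij}}\ge1/n .$$

Each stage therefore violates the stretched formula with probability at least $1/(2n)$, whatever the past. There are at least $n^2/\ln n$ stages, so $\mathbb E[\rho_\alpha]\le e^{-n/(2\ln n)}\le1/n$.

**(b)** The group Steiner tree problem asks for a lightest tree in a weighted graph that contains a root and meets each of $n$ given vertex sets. Under the stated assumption, it has no polynomial-time approximation within $\log^{2-\epsilon}$ of the input size, for any fixed $\epsilon>0$ [15].

Guess a number $G$ between the optimum and twice the optimum. The states are the vertices within distance $G$ of the root. An action moves to any state, at a cost equal to the graph distance divided by $2G$. The predicates are the groups, $T=n$, and $p_{thres}=1$.

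Doubling and shortcutting an optimal tree gives a closed walk of $n+1$ steps and cost at most 1 through the root and all groups. Repeating it satisfies the formula. Let $\alpha'$ bound the algorithm's stretch for all horizons up to the square of the input size, and take $H=\alpha'n$. Then $\mathrm{OPT}\le\alpha'$.

By Markov's inequality, a run of the returned policy meets all groups and costs at most $2\alpha'+1/2$ with probability at least $1/4$. Such a run yields a tree of weight $O(\alpha'G)$. Since $N$ is polynomial in the input size, this contradicts [15].

**(c)** Take a graph with $n$ vertices and $e\ge1$ edges. The MDP is deterministic and cost-free, and it repeats laps of $e+1$ steps. A lap starts at a hub where no $\varphi_i$, $i\ge1$, holds. Then, for each edge $\{i,j\}$ in turn, the agent chooses between a state where only $\varphi_i$ fails and a state where only $\varphi_j$ fails. Let $D=e-1$, $H=(n^2+1)(e+1)$ and $p_{thres}=1$.

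The vertices $i$ for which $\mathbf G_{[0,D]}\varphi_i$ is achieved within a lap form an independent set. Conversely, any independent set can be served in one lap. A coloring with $k$ colors therefore satisfies the formula with $T=k(e+1)$.

For $\alpha,k\le n$, a run satisfying the stretched formula yields a coloring with at most $\alpha k+1$ colors. Trying all $k\le n$ thus approximates the chromatic number within $\alpha+1$. Approximating it within $n^{1-\epsilon'}$ is NP-hard for every fixed $\epsilon'>0$ [16], which proves the claim. ∎
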